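# A randomized forward-backward-forward algorithm for split variational inequalities with a neural network transformation

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study split variational inequalities in separable Hilbert spaces whose transformation is a neural network with nonexpansive weights and activations. The two operators are Lipschitz continuous, and a known bounded convex set contains a solution of the dual split problem. Although the problem is nonconvex, a forward-backward-forward method with Gaussian noise in the backward pass has a global rate that is independent of the dimension and of the widths. After $N$ oracle calls its residual is $O\big(D\,\omega(1/\sqrt{\log N})+N^{-1/4}\big)$ with probability at least $2/3$, where $D$ is the depth and $\omega$ is the Zygmund modulus of the activation. For every activation, no algorithm can improve on the order $\omega(1/\sqrt{\log N})$. For the exponential linear unit the factor $D$ is also sharp, so the complexity of reaching a small residual $\varepsilon$ is $\exp(\Theta(D^2/\varepsilon^2))$.

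2020 *Mathematics Subject Classification.* 47J25, 90C26, 90C60.

*Key words and phrases.* Split variational inequality, nonlinear transformation, forward-backward-forward algorithm, neural network, oracle complexity.

## 1. INTRODUCTION

All Hilbert spaces below are real and separable. Given a nonempty closed convex subset $C$ of such a space $H$ and an operator $\varphi:H\to H$, we write
$$\mathrm{Sol}(C,\varphi):=\{x^\dagger\in C:\langle\varphi(x^\dagger),x-x^\dagger\rangle\ge0,\ \forall x\in C\},\tag{1.1}$$
$$\mathrm{Sol}_d(C,\varphi):=\{x^\dagger\in C:\langle\varphi(x),x-x^\dagger\rangle\ge0,\ \forall x\in C\}\tag{1.2}$$
for the solution sets of the variational inequality and of its dual. For continuous $\varphi$ the second set lies in the first, and the two coincide if $\varphi$ is also pseudomonotone. A standard method for (1.1) is Tseng's forward-backward-forward iteration ([20])
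$$w_n=\mathrm{proj}_C[x_n-\varsigma\varphi(x_n)],\qquad x_{n+1}=w_n+\varsigma[\varphi(x_n)-\varphi(w_n)].\tag{1.3}$$

Now take nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, operators $\varphi$ on $H_1$ and $\psi$ on $H_2$, and a transformation $\phi:H_1\to H_2$. The split variational inequality asks for a point $x^\dagger$ with
$$x^\dagger\in\mathrm{Sol}(C,\varphi)\quad\text{and}\quad\phi(x^\dagger)\in\mathrm{Sol}(Q,\psi).\tag{1.4}$$
Censor, Gibali and Reich [5] introduced it for bounded linear $\phi$. When $\varphi=\psi=0$, it is the split feasibility problem ([4]).

Yin, Hussain and Asiri [23] used (1.3) to treat a version with a nonlinear transformation. There, $\phi$ is a strongly monotone map of $C$ onto itself, and the first inequality is replaced by a generalized one. Both requirements then become convex constraints on $\phi(x)$, and their algorithm inverts $\phi$ at every step.

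In (1.4) itself, one constraint is placed on $x$ and the other on $\phi(x)$, so this substitution does not remove the nonconvexity. Already for $\varphi=\psi=0$, the known projection-type methods assume that the proximity function is convex ([8]), or they find only local optima or stationary points ([7, 22]). Global methods, such as semidefinite relaxations for polynomial data ([12]) and search procedures for ReLU networks ([19]), come without dimension-free bounds. Restarting a local method at random points does not give such a bound either.

**Example 1.1.** Let $C$ be the unit ball of $\mathbb R^n$ and let $\|v\|=1$. Let $\sigma$ be smooth, zero on $(-\infty,\frac12]$ and positive elsewhere. Put $\phi(x)=\sigma(\langle v,x\rangle)$ and $Q=[\sigma(1),\infty)$. Then $v$ is a solution. However, all of $C$, apart from a fraction at most $(3/4)^{n/2}$ of its volume, consists of stationary points of $\mathrm{dist}(\phi(\cdot),Q)^2$ that are not solutions.

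Our aim is to solve (1.4) globally, with iterations as cheap as those of a local method. We do so when $\phi$ is a network, that is, when it is built from linear operators and coordinatewise functions, called activations (Definition 2.1). We assume that $\varphi$ and $\psi$ are Lipschitz continuous and that a known bounded convex set contains a solution of the dual split problem. No map is assumed to be monotone or invertible.

The decisive quantity is the Zygmund modulus ([24]) of the activation,
$$\omega_\sigma(\delta):=\sup_{u\in\mathbb R,\ 0<t\le\delta}\frac{|\sigma(u+t)-2\sigma(u)+\sigma(u-t)|}{t}.\tag{1.5}$$
Fix a nonexpansive activation $\sigma$ that is not affine, and fix a depth. We prove that the best residual attainable with $N$ oracle calls, uniformly over normalized problems of all dimensions and widths, has the exact order
$$\omega_\sigma\big(1/\sqrt{\log N}\big).\tag{1.6}$$
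It is attained by pulling the direction in (1.3) back through the network with multiplicative Gaussian noise. The key fact is that a shift of this noise, whose size does not depend on the widths, makes the iteration behave like a stochastic method for a convex problem.

Several earlier ideas enter the proofs. Comparing a random search with one guided by an unknown solution is in the spirit of Schöning [15]. The change of measure follows the coupling method for Harnack inequalities ([1]). Multiplicative Gaussian noise is familiar from dropout ([18]). Our lower bound hides one point outside a convex body, as in [3], and uses the splitting of Rademacher sums from [10].

We also mention related results for other problems. General bounds for Langevin dynamics are exponential in the dimension ([14]), and the dimension-free bounds in [11] use a fixed regularizer with compact inverse. Shi and Wu [16] optimize over product quantum states at a cost exponential in the squared Frobenius norm. Vardi, Shamir and Srebro [21] show that sufficiently smooth activations permit width-independent sample complexity, whereas ReLU does not.

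## 2. PRELIMINARIES

The projection onto a nonempty closed convex set $K$ is nonexpansive and is characterized by
$$\langle z-\mathrm{proj}_K[z],\,w-\mathrm{proj}_K[z]\rangle\le0,\quad\forall w\in K.\tag{2.7}$$
The first lemma is standard; compare [17].

**Lemma 2.1.** *Let $F$ be an operator and $\varsigma\in(0,1]$. Put $w=\mathrm{proj}_K[z-\varsigma F(z)]$ and $d=z-w-\varsigma[F(z)-F(w)]$.*

(i) $\|z-\mathrm{proj}_K[z-F(z)]\|\le\|z-w\|/\varsigma$.

(ii) *If $\varsigma\|F(z)-F(w)\|\le\frac12\|z-w\|$, then $\langle d,z-z^\dagger\rangle\ge\frac12\|d\|\|z-w\|$ for all $z^\dagger\in\mathrm{Sol}_d(K,F)$.*

*Proof.* Put $y=z-w$ and $y_1=z-\mathrm{proj}_K[z-F(z)]$. Two applications of (2.7) give $\langle y/\varsigma-y_1,y-y_1\rangle\le0$. Hence $(\|y\|/\varsigma-\|y_1\|)(\|y\|-\|y_1\|)\le0$, which yields (i).

For (ii), write $d=(z-\varsigma F(z)-w)+\varsigma F(w)$. By (2.7) and (1.2), $\langle d,w-z^\dagger\rangle\ge0$. Moreover, $\|d-y\|\le\frac12\|y\|$ gives $2\langle d,y\rangle\ge\|d\|^2+\frac34\|y\|^2\ge\|d\|\|y\|$. Adding the two estimates proves (ii). $\square$

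**Definition 2.1.** A map $\phi:H_1\to H_2$ is a *network* if $\phi(x)=y_m$, where $y_0=x$ and
$$u_l=V_ly_{l-1},\qquad y_l=(1-\alpha_l)A_ly_{l-1}+\alpha_lU_lS_l(u_l),\qquad l=1,\dots,m.\tag{2.8}$$
Here the states $y_l$ lie in Hilbert spaces, $u_l\in\ell^2$ and $\alpha_l\in(0,1]$. The weights $A_l,U_l,V_l$ are linear operators of norm at most $1$. Finally, $S_l(u)=(\sigma_{l,i}(u_i))_i$, where each $\sigma_{l,i}:\mathbb R\to\mathbb R$ is nonexpansive and vanishes at $0$. The *depth* and the *modulus* of the network are
$$D:=\sum_{l=1}^m\alpha_l,\qquad\omega:=\sup_{l,i}\omega_{\sigma_{l,i}}.$$
We call $\phi$ a *$\sigma$-network* if $\sigma_{l,i}=\sigma(\cdot+c_{l,i})-\sigma(c_{l,i})$ for some real biases $c_{l,i}$.

Every layer is nonexpansive. Feedforward layers have $\alpha_l=1$, while residual layers have $\alpha_l<1$. A layer of finite width uses finitely many coordinates of $\ell^2$. Arbitrary bounded weights and Lipschitz activations can be normalized layer by layer. This rescales the output and the activations by factors that depend only on the norms and Lipschitz constants.

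If $\sigma'$ is $\beta$-Lipschitz, then $\omega_\sigma(\delta)\le\beta\delta$. This covers tanh, softplus and the exponential linear unit. For ReLU, $\omega_\sigma\equiv1$. A second difference with step $2t$ is a sum of four second differences with step $t$, so in all cases
$$\omega_\sigma(2\delta)\le2\omega_\sigma(\delta).\tag{2.9}$$

We denote the coordinatewise product by $\odot$. The next lemma says that, after a correction with controlled $\ell^2$ norm, the increments of $S_l$ are nearly self-adjoint.

**Lemma 2.2.** *Let $S$ be one of the maps $S_l$, let $\delta,R>0$, and let $u,\rho,h\in\ell^2$ with $\|\rho\|,\|h\|\le R$. There is $\theta\in\ell^2$, a Borel function of $(u,\rho,h)$, such that $v:=S(u+\rho)-S(u)+\rho\odot\theta$ satisfies*
$$\|\theta\|\le\frac{R\,\omega(\delta)}{\delta},\qquad\|v\|\le\|\rho\|,\qquad|\langle v,h\rangle-\langle\rho,S(u+h)-S(u)\rangle|\le2R^2\omega(\delta).\tag{2.10}$$

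*Proof.* If $\rho_ih_i=0$, put $\theta_i=0$. Then $|v_i|\le|\rho_i|$, and this coordinate contributes to neither inner product.

Now fix a coordinate with $\rho_ih_i\ne0$ and drop its index. Let $\sigma$ be its activation, and put $\Delta(s)=(\sigma(u+s)-\sigma(u))/s\in[-1,1]$. For $0<t\le\delta$, consider the Steklov mean
$$\sigma_t(y)=t^{-2}\int_{-t}^t(t-|s|)\,\sigma(y+s)\,ds.$$
Its second derivative is $t^{-2}[\sigma(y+t)-2\sigma(y)+\sigma(y-t)]$. By (1.5),
$$|\sigma_t''|\le\frac{\omega(\delta)}t,\qquad|\sigma_t-\sigma|\le t^{-2}\int_0^t(t-s)s\,\omega(\delta)\,ds=\frac{t\,\omega(\delta)}6.$$
Therefore $|\Delta(s)-\sigma_t'(u)|\le\omega(\delta)\big(\frac{|s|}{2t}+\frac t{3|s|}\big)$ for $s\neq0$. Apply this with $s=h$ and $s=\rho$, taking $t=\min\{\delta,\sqrt{|\rho h|}\}$. With $\mu=|\rho|+|h|$, we obtain
$$|\rho h|\,|\Delta(h)-\Delta(\rho)|\le\omega(\delta)\,\mu\Big(\frac{|\rho h|}{2t}+\frac t3\Big)\le|\rho h|\,\frac{\mu\,\omega(\delta)}{2\delta}+\frac{\mu^2\omega(\delta)}2.\tag{2.11}$$

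Let $\theta$ be the point of the interval $[-\mu\omega(\delta)/(2\delta),\mu\omega(\delta)/(2\delta)]$ nearest to $\Delta(h)-\Delta(\rho)$. Then $\Delta(\rho)+\theta$ lies between $\Delta(\rho)$ and $\Delta(h)$, so $v=\rho(\Delta(\rho)+\theta)$ satisfies $|v|\le|\rho|$. By (2.11),
$$|vh-\rho h\Delta(h)|\le\mu^2\omega(\delta)/2.$$
Since $\sum_i\mu_i^2\le4R^2$, summation over the coordinates proves (2.10). $\square$

A *Gaussian sequence* is a sequence of independent $N(0,1)$ variables.

**Lemma 2.3.** *Let $\zeta=(\zeta_1,\dots,\zeta_J)$ consist of independent Gaussian sequences. Define $\zeta_j'=\zeta_j+\vartheta_j(\zeta_1',\dots,\zeta_{j-1}')$, where the $\vartheta_j$ are Borel maps into $\ell^2$ with $\|\vartheta_j\|\le c_j$. Then, for every Borel set $\mathcal A$,*
$$\mathbb P(\zeta\in\mathcal A)\ge\mathbb P(\zeta'\in\mathcal A)^2\exp\Big(-\sum_jc_j^2\Big).$$

*Proof.* By the Cameron–Martin theorem ([2]), a Gaussian sequence shifted by a fixed $\vartheta\in\ell^2$ has density $\exp(\sum_i\vartheta_is_i-\frac12\|\vartheta\|^2)$ with respect to the unshifted law. The second moment of this density is $e^{\|\vartheta\|^2}$.

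The density $Z$ of $\zeta'$ with respect to the law of $\zeta$ is the product of the corresponding conditional densities. Integrating in the order $J,\dots,1$ gives $\mathbb EZ(\zeta)^2\le\exp(\sum_jc_j^2)$. Now apply the Cauchy–Schwarz inequality to $\mathbb P(\zeta'\in\mathcal A)=\mathbb E[Z(\zeta)1_{\mathcal A}(\zeta)]$. $\square$

## 3. MAIN RESULTS

We first describe the algorithm and bound its cost, and then prove that the rate is optimal. We work under the following assumptions.

- (C1) $\phi$ is a network with depth $D$ and modulus $\omega$.
- (C2) $X\subset H_1$ is a known nonempty closed convex set of diameter at most $R$, where $R>0$.
- (C3) $\varphi$ and $\psi$ are $L$-Lipschitz continuous with $L\ge1$, and $X$ meets
$$\Xi:=\{x\in\mathrm{Sol}_d(C,\varphi):\phi(x)\in\mathrm{Sol}_d(Q,\psi)\}.$$

For pseudomonotone $\varphi$ and $\psi$, the set $\Xi$ is exactly the solution set of (1.4).

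On $H_1\times H_2$, put $K=C\times Q$ and $F(x,y)=(\varphi(x),\psi(y))$. The *residual* is
$$r(x):=\|z-\mathrm{proj}_K[z-F(z)]\|,\qquad z=(x,\phi(x)).$$
It vanishes precisely at the solutions of (1.4). If $\varphi=\psi=0$, then $r(x)^2=\mathrm{dist}(x,C)^2+\mathrm{dist}(\phi(x),Q)^2$.

The adjoint used in linear split algorithms is replaced by the following *random backward pass*. Given $x\in H_1$ and $a\in H_2$, compute $u_1,\dots,u_m$ by (2.8) and put $g_m=a$. For $l=m,\dots,1$, set
$$p_l=U_l^*g_l,\qquad\rho_l=Rp_l/\|p_l\|\quad(\rho_l=0\text{ if }p_l=0),$$
draw a fresh Gaussian sequence $\zeta_l$, and compute
$$g_{l-1}=(1-\alpha_l)A_l^*g_l+\alpha_l\frac{\|p_l\|}RV_l^*[S_l(u_l+\rho_l)-S_l(u_l)]+\sqrt{\frac{\alpha_l}D}\,V_l^*(p_l\odot\zeta_l).\tag{3.12}$$
Note that $p_l\odot\zeta_l\in\ell^2$ almost surely. The output is $\xi(x,a):=g_0$.

**Algorithm 3.1.** Choose $\varepsilon>0$ and any $x_0\in X$. Put $\varsigma=1$ and $n=0$.

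Step 1. Compute $z=(x_n,\phi(x_n))$ and $w=\mathrm{proj}_K[z-\varsigma F(z)]$. If $\|z-w\|\le\varsigma\varepsilon$, stop and return $x_n$.

Step 2. If $\varsigma\|F(z)-F(w)\|>\frac12\|z-w\|$, halve $\varsigma$ and go back to Step 1.

Step 3. Compute $d=z-w-\varsigma[F(z)-F(w)]$ and write $d/\|d\|=(b,a)\in H_1\times H_2$.

Step 4. Update
$$x_{n+1}=\mathrm{proj}_X\Big[x_n-\frac{\varsigma\varepsilon}{16}\big(b+\xi(x_n,a)\big)\Big].\tag{3.13}$$
Increase $n$ by one and go back to Step 1.

**Remark 3.1.** (i) In Step 3, $\|d\|\ge\frac12\|z-w\|>0$. (ii) The algorithm needs neither $L$ nor $\omega$, and it uses no derivative or inverse of $\phi$. (iii) Apart from two values of $F$ and two projections, an iteration consists of one forward and one backward pass. For finite widths, their cost is linear in the size of the network.

**Theorem 3.1.** *Assume* (C1)–(C3), *and let $\delta>0$ satisfy $64LDR\,\omega(\delta)\le\varepsilon$. Then Algorithm 3.1 stops almost surely and returns a point $x\in X$ with $r(x)\le\varepsilon$. It halves $\varsigma$ fewer than $\log_2(4L)$ times, and the expected number of updates* (3.13) *is at most*
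$$12000\,\Big(\frac{LR}{\varepsilon}\Big)^2\exp\Big(\frac{R^2}{\delta^2}\Big).$$
*In particular, if the activations have $\beta$-Lipschitz derivatives, the exponent may be taken to be $(64L\beta DR^2/\varepsilon)^2$.*

The theorem rests on the following estimate of a hitting time.

**Proposition 3.1.** *Assume* (C1) *and* (C2). *Let $x^\dagger\in X$, let $\gamma>0$, and let $G\subset X$ be a Borel set. Let $(b,a):X\setminus G\to H_1\times H_2$ be a Borel map with values of norm at most $1$ such that*
$$\langle b(x),x-x^\dagger\rangle+\langle a(x),\phi(x)-\phi(x^\dagger)\rangle\ge\gamma,\quad\forall x\in X\setminus G.\tag{3.14}$$
*Starting from any $x_0\in X$, iterate*
$$x_{n+1}=\mathrm{proj}_X\Big[x_n-\frac\gamma8\big(b(x_n)+\xi(x_n,a(x_n))\big)\Big]\tag{3.15}$$
*until the first index $\tau$ with $x_\tau\in G$. If $8DR\,\omega(\delta)\le\gamma$, then $\mathbb E\tau\le136(R/\gamma)^2e^{R^2/\delta^2}$.*

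*Proof.* We may assume $G\ne X$. Since $\phi$ is nonexpansive, (3.14) then gives $\gamma\le\sqrt2R$. Hence
$$T:=\lceil32R^2/\gamma^2\rceil\le34R^2/\gamma^2.$$
We compare the first $T$ steps of (3.15) with a *guided run*, which depends on $x^\dagger$ and is used only in the analysis.

*The guided run.* Let $y_l^\dagger,u_l^\dagger$ be the vectors (2.8) for the input $x^\dagger$. Consider a backward pass at $x\in X\setminus G$, and put $h_l=u_l^\dagger-u_l$. The layers are nonexpansive, so $\|h_l\|\le R$. Let $\theta_l$ and $v_l$ be given by Lemma 2.2 for $S_l,u_l,\rho_l,h_l$. They are determined before $\zeta_l$ is drawn.

The guided run replaces $\zeta_l$ in (3.12) by $\zeta_l+\sqrt{\alpha_lD}\,\theta_l$. Since $p_l=\|p_l\|\rho_l/R$, the recursion becomes
$$g_{l-1}=\bar g_{l-1}+\sqrt{\frac{\alpha_l}D}\,V_l^*(p_l\odot\zeta_l),\qquad\bar g_{l-1}:=(1-\alpha_l)A_l^*g_l+\alpha_l\frac{\|p_l\|}RV_l^*v_l.\tag{3.16}$$

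*One guided step.* In this part, expectations are conditional on everything that precedes the backward pass at $x$. By (2.10), $\|\bar g_{l-1}\|\le\|g_l\|$. Given $g_l$, the noise term in (3.16) has mean zero and second moment at most $\alpha_l\|g_l\|^2/D$. Consequently,
$$\mathbb E\|g_l\|^2\le\|a(x)\|^2\prod_{j>l}\Big(1+\frac{\alpha_j}D\Big)\le e\,\|a(x)\|^2,\qquad0\le l\le m.\tag{3.17}$$

Next, $h_l=V_l(y_{l-1}^\dagger-y_{l-1})$. Thus (2.8) and (3.16) give
$$\langle\bar g_{l-1},y_{l-1}^\dagger-y_{l-1}\rangle-\langle g_l,y_l^\dagger-y_l\rangle=\alpha_l\frac{\|p_l\|}R\Big[\langle v_l,h_l\rangle-\langle\rho_l,S_l(u_l+h_l)-S_l(u_l)\rangle\Big].$$
By (2.10), the right-hand side has absolute value at most $2\alpha_lR\,\omega(\delta)\|g_l\|$. Take expectations and sum over $l$. The left-hand side telescopes, and (3.17) yields
$$\big|\mathbb E\langle g_0,x^\dagger-x\rangle-\langle a(x),\phi(x^\dagger)-\phi(x)\rangle\big|\le2\sqrt e\,DR\,\omega(\delta)\le\frac\gamma2.$$
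Together with (3.14) and (3.17), this shows that
$$\mathbb E\langle b(x)+g_0,x-x^\dagger\rangle\ge\frac\gamma2,\qquad\mathbb E\|b(x)+g_0\|^2\le\big(\|b(x)\|+\sqrt e\,\|a(x)\|\big)^2\le4.$$
The next guided iterate $x^+$ therefore satisfies
$$\mathbb E\|x^+-x^\dagger\|^2\le\|x-x^\dagger\|^2-\frac{\gamma^2}8+\frac{\gamma^2}{16}=\|x-x^\dagger\|^2-\frac{\gamma^2}{16}.\tag{3.18}$$

Let $\tau'$ be the time at which the guided run enters $G$. Summing (3.18) up to $\min\{\tau',T\}$ gives
$$\mathbb E\min\{\tau',T\}\le16R^2/\gamma^2\le T/2.$$
Hence $\mathbb P(\tau'<T)\ge\frac12$.

*Removing the guidance.* The first $T$ steps are a Borel function of $Tm$ Gaussian sequences, listed in the order of their use. The guided run applies the same function to shifted sequences, as in Lemma 2.3, with zero shifts once $G$ is reached. By (2.10), the squared bounds on the shifts add up to at most
$$T\sum_{l=1}^m\alpha_lD\,\frac{R^2\omega(\delta)^2}{\delta^2}=\frac{T\,(DR\,\omega(\delta))^2}{\delta^2}\le\frac{T\gamma^2}{64\delta^2}\le\frac{R^2}{\delta^2}.$$
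Lemma 2.3 now gives $\mathbb P(\tau<T)\ge\frac14e^{-R^2/\delta^2}$ for every starting point in $X$. By the Markov property, this bound applies to each successive block of $T$ steps. Thus $\mathbb E\tau\le4Te^{R^2/\delta^2}$, which proves the proposition. $\square$

*Proof of Theorem 3.1.* The returned point has residual at most $\varepsilon$ by Lemma 2.1(i). A halving can occur only when $\varsigma>1/(2L)$. So $\varsigma>1/(4L)$ throughout, which bounds the number of halvings.

Choose $x^\dagger\in\Xi\cap X$. Then $(x^\dagger,\phi(x^\dagger))\in\mathrm{Sol}_d(K,F)$. For a fixed value of $\varsigma$, let $G$ be the set of points of $X$ at which the algorithm stops or halves $\varsigma$. By Lemma 2.1(ii), inequality (3.14) holds with $\gamma=\varsigma\varepsilon/2$. Moreover,
$$\gamma>\frac{\varepsilon}{8L}\ge8DR\,\omega(\delta),$$
and (3.13) coincides with (3.15).

Proposition 3.1 therefore bounds the expected number of updates made with this $\varsigma$. The sum of $\gamma^{-2}$ over the possible values of $\varsigma$ is at most $\frac43\cdot64L^2/\varepsilon^2$. Since $136\cdot\frac43\cdot64<12000$, the theorem follows. $\square$

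We turn to lower bounds. An algorithm may now be any randomized procedure that knows $\phi$ and $X$ and has unlimited computing power. It learns about the remaining data through *oracle calls*. Each call returns the value of $F$ or of $\mathrm{proj}_K$ at a point of its choice.

**Theorem 3.2.** *Let $\sigma:\mathbb R\to\mathbb R$ be nonexpansive, and let $0<\delta\le\frac14$ with $\omega_\sigma(\delta)>0$. There are $k\in\mathbb N$, $c\in\mathbb R$ and a finite family of problems in $H_1=H_2=\mathbb R^{2k}$ with*
$$\phi(x)=\big(\sigma(x_i+c)-\sigma(c)\big)_i,\qquad\varphi=\psi=0,$$
*which satisfy* (C1)–(C3) *with $D=R=L=1$ and have the following property. For every algorithm making at most $N$ oracle calls, there is a problem in the family on which its output $x$ satisfies*
$$\mathbb P\Big(r(x)<\frac{\omega_\sigma(\delta)}{20}\Big)\le(N+1)\exp\Big(-\frac1{128\delta^2}\Big).$$

*Proof.* Choose $c\in\mathbb R$, $t\in(0,\delta]$ and a sign $\iota$ such that
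$$\iota[\sigma(c+t)-2\sigma(c)+\sigma(c-t)]\ge\tfrac9{10}\,t\,\omega_\sigma(\delta).$$
Put $k=\lfloor1/(8t^2)\rfloor\ge1/(16t^2)$ and $M=t\,\omega_\sigma(\delta)\sqrt{k/2}\ge\omega_\sigma(\delta)/\sqrt{32}$. Let $X$ be the ball of radius $\frac12$ about the origin. Define
$$Y=\{y\in\mathbb R^k:\|y\|_\infty\le t,\ \|y\|\le t\sqrt k/2\},\qquad C_0=\{(y,-y):y\in Y\}.$$
For $s\in\{-1,1\}^k$, put $x^s=(ts,-ts)\in X$ and $C_s=\mathrm{conv}(C_0\cup\{x^s\})$. Finally, let
$$a=\iota(2k)^{-1/2}(1,\dots,1),\qquad Q=\{v:\langle a,v\rangle\ge\tfrac9{10}M\}.$$
The family consists of the problems with $C=C_s$.

The function $f=\langle a,\phi(\cdot)\rangle$ is nonexpansive. We have $f(x^s)\ge\frac9{10}M$, so $x^s$ is a solution. For $y\in Y$, on the other hand,
$$f(y,-y)\le(2k)^{-1/2}\omega_\sigma(\delta)\|y\|_1\le M/2.$$
If $\mathrm{proj}_{C_s}[x]\in C_0$, it follows that $\mathrm{dist}(x,C_s)+\mathrm{dist}(\phi(x),Q)\ge\frac25M$. Hence
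$$\mathrm{proj}_{C_s}[x]\in C_0\quad\Longrightarrow\quad r(x)\ge\omega_\sigma(\delta)/20.\tag{3.19}$$

Let $s$ be uniformly random and fix $x\in\mathbb R^{2k}$. Write $\mathrm{proj}_{C_0}[x]=(\bar y,-\bar y)$ and $x-(\bar y,-\bar y)=(v',v'')$. By (2.7), the vector $v=v'-v''$ is normal to $Y$ at $\bar y$. Also by (2.7), the projections of $x$ onto $C_0$ and $C_s$ agree whenever $\langle v,ts-\bar y\rangle\le0$.

The cube and the ball defining $Y$ have a common interior point. Thus $v=v_1+v_2$, where $v_1$ is normal to the cube and $v_2$ is normal to the ball at $\bar y$. Since $ts$ belongs to the cube,
$$\langle v,ts-\bar y\rangle\le\langle v_2,ts-\bar y\rangle=t\big(\langle v_2,s\rangle-\tfrac12\sqrt k\,\|v_2\|\big).$$
Hoeffding's inequality gives
$$\mathbb P\big(\mathrm{proj}_{C_s}[x]\ne\mathrm{proj}_{C_0}[x]\big)\le e^{-k/8}.\tag{3.20}$$

Fix the random choices of the algorithm and answer its calls as if $C=C_0$. The $H_1$-components of its queries, together with its output, form at most $N+1$ points that do not depend on $s$. By (3.20), all of them have the same projection onto $C_s$ as onto $C_0$, except with probability at most $(N+1)e^{-k/8}$. When they do, the run for $C_s$ is identical, and (3.19) applies to its output.

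Average over the random choices of the algorithm, select $s$, and use $k/8\ge1/(128\delta^2)$. $\square$

Consider all problems satisfying (C1)–(C3) with $R=L=1$ in which $\phi$ is a $\sigma$-network of depth at most $D$. Let $\mathcal E_N(\sigma,D)$ be the infimum of those $\varepsilon$ for which some algorithm, using at most $N$ oracle calls, achieves $r\le\varepsilon$ with probability at least $\frac23$ on each of these problems.

**Corollary 3.1.** *Let $\sigma$ be nonexpansive, $D\ge1$, $N\ge12$ and $\delta_N=1/\sqrt{\log N}$. Then*
$$\frac{\omega_\sigma(\delta_N)}{320}\le\mathcal E_N(\sigma,D)\le\max\big\{128D\,\omega_\sigma(\delta_N),\ 465N^{-1/4}\big\}.\tag{3.21}$$
*Moreover:*

(i) *If $\sigma$ is not affine and $D$ is fixed, then $\mathcal E_N(\sigma,D)=\Theta(\omega_\sigma(\delta_N))$.*

(ii) *$\mathcal E_N(\sigma,D)\to0$ as $N\to\infty$ if and only if $\omega_\sigma(\delta)\to0$ as $\delta\to0$.*

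(iii) *Let $\sigma$ be the exponential linear unit, equal to $t$ for $t\ge0$ and to $e^t-1$ for $t<0$. For every integer $D\ge1$,*
$$\tfrac1{960}\min\{1,D\delta_N\}\le\mathcal E_N(\sigma,D)\le465D\delta_N.$$

*Proof.* Apply Theorem 3.2 with $\delta=\delta_N/16$. The probability there is at most $(N+1)/N^2<\frac23$. By (2.9), $\omega_\sigma(\delta)\ge\omega_\sigma(\delta_N)/16$. This proves the lower bound, which is trivial if $\omega_\sigma(\delta)=0$.

For the upper bound, run Algorithm 3.1 with $\varepsilon$ equal to the right-hand side of (3.21), and cut it off after $N$ calls. By (2.9), Theorem 3.1 applies with $\delta=\sqrt2\,\delta_N$. The expected number of updates is at most $12000\varepsilon^{-2}\sqrt N\le N/18$. So, with probability at least $\frac23$, the algorithm stops after at most $N/6$ updates and one halving. It has then made at most $3(N/6+2)\le N$ calls.

If $\sigma$ is not affine, then $\omega_\sigma(1)>0$, and (2.9) gives $\omega_\sigma(t)\ge t\,\omega_\sigma(1)/2$ for $t\le1$. Hence (3.21) implies (i). It also implies (ii).

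In (iii), the upper bound follows from $\omega_\sigma(t)\le t$ and $N^{-1/4}\le\delta_N$. For the lower bound, let $\tilde\sigma$ be the $D$-fold composition of $\sigma$. The transformation of Theorem 3.2 for $\tilde\sigma$ is a $\sigma$-network of depth $D$, with biases $c,\sigma(c),\sigma(\sigma(c)),\dots$. Thus $\mathcal E_N(\sigma,D)\ge\omega_{\tilde\sigma}(\delta_N)/320$.

For $t>0$ we have $1-e^{-t}\le t/(1+t/2)$. Induction gives $-\tilde\sigma(-t)\le t/(1+Dt/2)$, while $\tilde\sigma(t)=t$. Taking $u=0$ in (1.5), we find
$$\omega_{\tilde\sigma}(t)\ge\frac{Dt}{2+Dt}\ge\frac13\min\{1,Dt\}.\qquad\square$$

Under an error bound, restarting gives strong convergence to an exact solution, and the exponential factor is paid only once.

**Algorithm 3.2.** Choose $\kappa>0$. Put $X_0=X$ and $j=0$.

Step 1. Run Algorithm 3.1 on $X_j$, with diameter bound $R_j=2^{-j}R$ and tolerance $R_j/(5\kappa)$. Call its output $\hat x_j$.

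Step 2. Put $X_{j+1}=\{x\in X:\|x-\hat x_j\|\le R_j/4\}$. Increase $j$ by one and go back to Step 1.

**Corollary 3.2.** *Assume* (C1)–(C3). *Suppose that $\mathrm{dist}(x,\Xi\cap X)\le\kappa\,r(x)$ on $X$ and that $320L\kappa D\,\omega(\delta)\le1$ for some $\delta>0$. Then, almost surely, $\{\hat x_j\}$ converges strongly to a point $\hat x\in\Xi$, with $\|\hat x_j-\hat x\|\le2^{-j-1}R$. The expected number of updates in the first $J$ stages is at most $3\cdot10^5L^2\kappa^2\big(J+2e^{R^2/\delta^2}\big)$.*

*Proof.* By induction, $X_j$ has diameter at most $R_j$ and meets $\Xi$. Indeed, Theorem 3.1 then applies to stage $j$ and gives $\mathrm{dist}(\hat x_j,\Xi\cap X)\le R_j/5$. Since $\|\hat x_{j+1}-\hat x_j\|\le R_j/4$ and $\Xi$ is closed, the convergence assertions follow.

Stage $j$ takes at most $3\cdot10^5L^2\kappa^2\exp(4^{-j}R^2/\delta^2)$ expected updates. Sum these bounds, using $\exp(4^{-j}y)\le1+4^{-j}e^y$ for $y\ge0$. $\square$

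The same argument applies to global minimization over the input of a network.

**Corollary 3.3.** *Assume* (C1) *and* (C2), *and let $f:H_1\times H_2\to\mathbb R$ be convex and $1$-Lipschitz. Let $(b(x),a(x))$ be a Borel choice of a subgradient of $f$ at $(x,\phi(x))$. If $8DR\,\omega(\delta)\le\varepsilon$, then* (3.15) *with $\gamma=\varepsilon$ visits an $\varepsilon$-minimizer of $f(x,\phi(x))$ over $X$ within $136(R/\varepsilon)^2e^{R^2/\delta^2}$ steps in expectation.*

*Proof.* For bounded sequences in $\ell^2$, weak convergence is coordinatewise convergence. Hence $\phi$ is sequentially weakly continuous, and a minimizer $x^\dagger$ exists. Let $G$ be the set of $\varepsilon$-minimizers. The subgradient inequality gives (3.14), so Proposition 3.1 applies. $\square$

**Remark 3.2.** For activations with Lipschitz derivatives, the exponent $\varepsilon^{-2}$ in Corollary 3.3 is conditionally optimal for running time as well, even with explicit data. Assume the randomized gap exponential time hypothesis ([6, 9]) in its bounded-occurrence form (compare [13]). It asserts that, for some $\eta>0$ and $B\in\mathbb N$, no randomized algorithm distinguishes the following two cases in time $2^{o(k)}$. The input is a 3-CNF formula in $k$ variables, each occurring at most $B$ times. Either it is satisfiable, or every assignment violates at least $\eta k$ clauses.

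Given a formula, put $t=1/(2\sqrt k)$. Let $X$ consist of those $x\in[-t,t]^k$ for which, in each clause, the three signed variables have sum at least $-t$. Take $\sigma(s)=s^2/2$ on $[-1,1]$ and $\sigma(s)=|s|-\frac12$ elsewhere, and let $\phi(x)=k^{-1/2}\sum_i\sigma(x_i)$.

If the formula is satisfiable, then $\max_X\phi=1/(8\sqrt k)$. Any clause violated by the signs of a point $x\in X$ contains a variable with $|x_i|\le t/3$. So in the second case the maximum is smaller by at least $\eta/(9B\sqrt k)$. Under the hypothesis, therefore, no algorithm approximates $\max_X\phi$ within $\varepsilon$ in time $2^{o(\varepsilon^{-2})}\mathrm{poly}(k)$.

## 4. CONCLUDING REMARKS

We have treated the split variational inequality of [5] with a nonlinear transformation, without the change of variables available in [23]. Under (C1)–(C3), and for activations with $\omega(\delta)\to0$, a noisy forward-backward-forward iteration reaches any prescribed residual from every starting point. Its expected number of steps does not depend on the dimension or the widths. For each non-affine activation and fixed depth, its rate is the best possible up to a constant factor. For ReLU networks, no dimension-free rate exists.

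The rate is slow, and Theorem 3.2 shows that the problem itself is responsible. Strong monotonicity of $\phi$ does not help, since the transformation in that theorem is strongly monotone and surjective whenever $\sigma$ is strongly increasing.

Our general guarantee concerns the residual. Strong convergence is proved here only under the error bound of Corollary 3.2, and we make no claim about the question in [23] on weakening their condition (p).

The two sides of (3.21) differ by a factor of order $D$, and we have closed this gap for the exponential linear unit. What is the exact dependence on the depth for other activations, such as tanh?
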